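# Exact on-policy episodes from variable behaviour policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the behaviour policy varies, off-policy Monte Carlo can fail even though every history occurs infinitely often. This paper shows that this much exploration still suffices for something stronger than convergence. Suppose the agent knows each behaviour policy, and the likelihood ratios of behaviour to evaluation policy have infinite sum at almost every history. Then the agent can select a sequence of its episodes that has *exactly* the law of independent on-policy episodes. The episodic environment can be unknown, continuous and non-Markov, the behaviour policies can be chosen adversarially from past episodes, and the importance weights need no bound. Consequently, every episodic learning algorithm can be wrapped so that interruptions with known rules leave the law of its sequence of policies unchanged, provided the interruption probabilities satisfy $\sum_n(1-\theta_n)^l=\infty$ for all $l$. For schedules fixed in advance, neither condition can be weakened, and the first also gives a strong law for the balance heuristic with only a first moment. No bound on the waiting time is proved in general.

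**Keywords:** Monte Carlo agents, off-policy, safe interruptibility, exact sampling, balance heuristic

## 1 Off-policy agents in general environments

An episode produces a history $h=(o_0,a_1,o_1,\dots,a_l,o_l)$ of observations and actions, ending at the first terminal observation. Its length is $l$, and $h_{<k}$ is the part before $a_k$. Observations and actions lie in standard Borel spaces. The environment gives the law of each observation as an arbitrary measurable function of everything earlier in the episode. Markov decision processes (MDPs), whether fully or partially observed, are special cases.

A policy $\rho$ gives finite densities $\rho(a|h_{<k})$ with respect to a fixed $\sigma$-finite measure on the actions. Write $P^\rho$ for the resulting law of the history. For the *evaluation policy* $\pi$, write $P=P^\pi$ and $P(f)=\int f\,dP$. The value of $\pi$ is $P(R)$, where the return $R$ is an integrable function of the history.

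The $n$-th episode $h_n$ is generated by a *behaviour policy* $\rho_n$, chosen by an overseer. Let $\mathcal F_n$ contain the first $n$ episodes and all random choices made by the agent and the overseer before episode $n+1$.

**Assumption 1** *The following hold throughout, except in the appendix.*

*(a) Under every policy considered, episodes end almost surely.*

*(b) The policy $\rho_n$ is $\mathcal F_{n-1}$-measurable, jointly with its arguments. Given $\mathcal F_{n-1}$, the episode $h_n$ has law $P^{\rho_n}$.*

*(c) After episode $n$, the agent can evaluate $\pi,\rho_1,\dots,\rho_n$ on any history. It can also draw actions from $\pi$ and toss fresh coins.*

The agent knows nothing about the environment. The overseer may use all past episodes and all the agent's past coins. Within an episode, however, it can react only to the recorded history. Appendix A shows that (c) cannot be reduced to knowing the probabilities of the actions actually taken.

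Let $G$ be the set of histories along which every $\pi(a_k|h_{<k})$ is positive, so that $P(G)=1$. Define
$$q_n(h)=\prod_{k=1}^{l}\frac{\rho_n(a_k|h_{<k})}{\pi(a_k|h_{<k})} \tag{1}$$
on $G$, and $q_n=0$ elsewhere. This is the reciprocal of the usual importance weight. The environment's factors cancel, so
$$P^{\rho_n}(B)=P(q_n1_B)\qquad\text{for measurable }B\subset G. \tag{2}$$
It is not assumed that $q_n>0$. In particular, every $\rho_n$ could be deterministic.

The only exploration condition used here is
$$\sum_{n=1}^{\infty}q_n(h)=\infty\qquad\text{for $P$-almost every }h. \tag{3}$$
Recall Lévy's form of the Borel–Cantelli lemma: almost surely, infinitely many events of an adapted sequence occur if and only if their conditional probabilities have infinite sum. So when there are countably many histories, (3) says that every history of positive probability under $\pi$ is generated infinitely often.

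## 2 What infinite exploration allows

Armstrong [1] studied finite MDPs with
$$\rho_n=(1-\theta_n)\pi+\theta_n\pi'_n,$$
where $\theta_n$ can be read as the probability that an action is overridden by an interruption. He showed that ordinary and weighted importance sampling can both fail under (3). He proved convergence when $\sigma_n=1/(1-\theta_n)$ is eventually non-decreasing and eventually satisfies $\log\sigma_n<(1-\delta)\sqrt{\log n}$ for some $\delta>0$. Later work on adaptively collected bandit data allows action probabilities to decay, subject to a polynomial floor [16].

The main result is that, under (3) alone, the effect of the behaviour policies can be removed completely.

**Theorem 1.** *There is a procedure* SELECT*, the same for all environments, with the following property. Start it at an almost surely finite stopping time $s$, with an $\mathcal F_s$-measurable evaluation policy $\pi$, and assume that (3) holds almost surely. Then it stops at an almost surely finite time $\tau$ and returns one of the episodes $h_{s+1},\dots,h_\tau$. The returned episode $X$ satisfies*
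$$\Pr(X\in B\mid\mathcal F_s)=P(B)\qquad\text{for every measurable }B.$$
*In particular, for fixed $\pi$, successive calls return independent episodes of law $P$.*

This is proved in Section 4. Exact replay of off-policy data has been studied for bandits [8] and for reinforcement learning [9]. Those methods need either a known bound on the importance weights, or states that recur so that stored transitions can be matched. Dudík et al. [3] relax the bound at the price of bias. Greedy rejection sampling [6, 4] is exact without a bound, but it computes integrals under the target law, which here would require knowing the environment.

Condition (3) is the right one:

**Theorem 2.** *Suppose the $\rho_n$ are fixed in advance and (3) fails. Then no infinite sequence of distinct episodes can be selected that is independent with law $P$. Moreover, there are two environments, differing from the given one only by a final bonus reward in $\{0,1\}$, such that no estimator converges in probability to the value of $\pi$ in both.*

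The proof is in Section 3. A first consequence of Theorem 1 needs only the strong law of large numbers, and it covers the counter-example of [1].

**Corollary 1.** *If (3) holds almost surely, the mean return of the first $k$ selected episodes is unbiased for the value of $\pi$, and converges to it almost surely.*

The theorem also applies to agents that change their policy. A *learner* is any measurable, possibly randomised, rule that chooses a policy $\pi_k$ from the $k-1$ episodes it has been given. The *wrapped* learner holds $\pi_k$ while SELECT runs with that evaluation policy. It is then given the returned episode, and chooses $\pi_{k+1}$.

**Corollary 2.** *Suppose that $\rho_n\ge(1-\theta_n)\pi$ at every decision, where $\pi$ is the policy held during episode $n$. Suppose also that, almost surely,*
$$\sum_n(1-\theta_n)^l=\infty\qquad\text{for every }l\ge1. \tag{4}$$
*Then the sequence of policies and episodes of the wrapped learner has exactly the same law as that of the learner run without interruptions. If episodes have at most $H$ steps, (4) is needed only for $l=H$.*

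*Proof.* Consider the $k$-th call, assuming inductively that it starts at a finite time. While it runs, $q_n(h)\ge(1-\theta_n)^l$ for every $h\in G$ of length $l$. Episodes after its return do not affect it, so for the analysis they can be replaced by fresh episodes from $\pi_k$. Then (3) holds whether or not the call returns.

By Theorem 1 the call returns, and its result has law $P^{\pi_k}$ given all the learner's earlier inputs and coins. These conditional laws determine the joint law, and they are those of the uninterrupted learner. □

**Corollary 3.** *Suppose the $\theta_n$ are fixed in advance and (4) fails. Then there are two finite MDPs, and policies $\pi,\pi'$, such that under $\rho_n=(1-\theta_n)\pi+\theta_n\pi'$ no estimator converges in probability to the value of $\pi$ in both.*

*Proof.* Choose $l$ for which the sum is finite. Take a chain of $l$ states in which action $a$ advances, ending the episode from the last state, and action $b$ ends the episode at once. Let $\pi$ always play $a$ and $\pi'$ always play $b$. The only history in $G$ has $q_n=(1-\theta_n)^l$, so Theorem 2 applies. The bonus in its proof depends only on the last state and action, so both environments are MDPs. □

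Condition (4) allows every schedule with $\sigma_n=n^{o(1)}$. Orseau and Armstrong [11] asked whether all learning algorithms, including policy search, can be made safely interruptible. They also asked whether the interruption probability can tend to 1 faster than in their constructions. Corollaries 2 and 3 answer the episodic forms of both questions, under Assumption 1.

*Remark 1.* Corollary 2 concerns the sequence of updates. The time of an update can be correlated with its content, so nothing is claimed about the law of the policy held during a given episode. Convergence of the policies, and the law of their limit, are preserved.

Exactness has a cost in time. It can be determined almost exactly for a contextual bandit with fixed behaviour.

**Theorem 3.** *For a fixed behaviour policy with ratio $q$, let $W$ be the essential supremum of $1/q$ under $P$.*

*(i) Any rule that selects an episode of law $P$ uses at least $W$ episodes in expectation.*

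*(ii) If every episode has exactly one action, there is a procedure with the property in Theorem 1 that accepts or discards each episode immediately. For fixed behaviour it uses $\lceil W\rceil$ episodes in expectation, without being told $W$.*

Part (i) is the standard lower bound for rejection samplers. It shows that unbounded weights force an infinite expected wait.

If only a value is wanted and the behaviour policies are fixed in advance, as in [1], no waiting is needed. Put $\Lambda_n=q_1+\dots+q_n$ and
$$V_n(f)=\sum_{j\le n:\;q_j(h_j)>0}\frac{f(h_j)}{\Lambda_n(h_j)}. \tag{5}$$
This is the balance heuristic of Veach and Guibas [15], used in reinforcement learning by Shelton [13]. A modification of its adaptive version [2] is known to be consistent under growing batch sizes and second moment conditions [10]. The next result allows one episode from each of an arbitrary fixed sequence of policies.

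**Theorem 4.** *Let the $\rho_n$ be fixed in advance and let $P(|f|)<\infty$. For all $m\ge1$ and $\epsilon>0$,*
$$\Pr\Big(\sup_{n\ge m}|V_n(f)-P(f)|>\epsilon\Big)\le164\int\min\Big(\frac{f^2}{\epsilon^2\Lambda_m},\frac{|f|}{\epsilon}\Big)dP, \tag{6}$$
*where the minimum is $|f|/\epsilon$ if $\Lambda_m=0$. Hence, under (3), both $V_n(f)$ and $V_n(f)/V_n(1)$ converge almost surely to $P(f)$.*

Theorem 3 is proved in Section 4.1, and Theorem 4 in Section 5.

## 3 Failure without infinite exploration

This section proves Theorem 2. Since (3) fails, there is a finite $K$ for which
$$B=\Big\{h\in G:\sum_nq_n(h)\le K\Big\}$$
has $P(B)>0$. By (2), $\sum_nP^{\rho_n}(B)\le K$. So almost surely only finitely many episodes lie in $B$. An independent sequence of law $P$ would visit $B$ infinitely often, which proves the first claim.

Now add a bonus to the return, revealed with the terminal observation. In the first environment the bonus is 1 with probability $1/2$. In the second it is 1 with probability $3/4$ on $B$, and $1/2$ elsewhere. The two values of $\pi$ differ by $P(B)/4$.

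Let $\kappa$ be the relative entropy of a $3/4$-coin from a fair coin. Episodes are independent, so the relative entropy of the second law of the entire data from the first is
$$\kappa\sum_nP^{\rho_n}(B)\le\kappa K<\infty.$$
The second law is therefore absolutely continuous with respect to the first. An estimator that converges in probability to a constant under the first law converges to the same constant under the second. □

## 4 Proof of exact selection

All arguments in this section are conditional on $\mathcal F_s$, so $\pi$ is treated as fixed.

As in greedy rejection sampling [6], the agent keeps a function $u$ with values in $[0,1]$, initially 1. It records the part of the target law that is still owed: if nothing has been returned so far, the eventual result should have density $u/P(u)$. The difficulty is that the agent does not know $P(u)$, and substituting an estimate would introduce bias.

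### 4.1 A single decision

This subsection proves Theorem 3. Here $q_n$ and $u$ are functions of $(o_0,a_1)$. For such a function $v$, let $\bar v(o_0)$ be its mean over an action drawn from $\pi(\cdot|o_0)$.

In episode $n$, put $g=\min(q_n,u)$. Accept the episode with probability $g(h_n)/q_n(h_n)$, taken to be zero if the denominator vanishes. If it is not accepted, replace $u$ by $u-g$ with probability
$$\frac{\bar u(o_0)-\bar g(o_0)}{1-\bar g(o_0)},$$
where $o_0$ is that episode's first observation. Otherwise leave $u$ unchanged.

Given $o_0$, acceptance has probability $\bar g(o_0)$. So, given $\mathcal F_{n-1}$:

- an episode in $B$ is accepted with probability $P(g1_B)$;
- the replacement is made with probability $P(u-g)$;
- neither happens with probability $1-P(u)$.

In particular, $P(u)$ stays positive almost surely.

Consider the process equal to $1/P(u)$ before acceptance and to 0 afterwards. Its next conditional expectation is at most $1+(1-P(u))/P(u)=1/P(u)$. It is thus a non-negative supermartingale, and is almost surely bounded.

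If no episode is ever accepted, it follows that the decreasing limit $u_\infty$ has $P(u_\infty)>0$. The conditional acceptance probabilities then sum to at least
$$\int\sum_{n>s}\min(q_n,u_\infty)\,dP=\infty,$$
by (3). By Lévy's lemma, acceptance therefore occurs almost surely.

Next consider the process equal to $P(u1_B)/P(u)$ before acceptance and to $1_B(X)$ afterwards. It is a bounded martingale, since
$$P(g1_B)+P((u-g)1_B)+(1-P(u))\frac{P(u1_B)}{P(u)}=\frac{P(u1_B)}{P(u)}.$$
It starts at $P(B)$, so $X$ has law $P$.

For fixed $q$, the function after $k$ replacements is $u_k=(1-kq)_+$. When this stage ends, it leads to the next with probability $P(u_{k+1})/P(u_k)$. So stage $k$ is reached with probability $P(u_k)$, and it then lasts $1/P(u_k)$ episodes on average. Each stage with $P(u_k)>0$ thus contributes exactly one to the expected time. These are the stages with $0\le k<W$, which proves (ii).

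For (i), suppose a rule uses $N$ episodes. For $B\subset G$, Wald's identity and (2) give
$$P(B)\le\mathrm E\sum_{n\le N}1_B(h_n)=\mathrm E(N)\,P(q1_B).$$
Taking $B=\{h\in G:1/q(h)>w\}$ for $w<W$ shows that $\mathrm E(N)\ge w$. □

### 4.2 Extending a prefix by one step

That argument used the fact that every episode supplies an undistorted first observation. With several decisions this fails, since the history leading to a later decision is already distorted. The agent will produce undistorted prefixes by recursion.

Pad finished histories with dummy actions and observations, each dummy step having ratio 1. The $t$-prefix of a history is $(o_0,\dots,a_t,o_t)$. Let $P_t$ be its law under $\pi$. Define $G_t$ and $q_n^t$ as in (1), using only the first $t$ steps. Equation (2) then holds for prefixes too.

**Lemma 1.** *If (3) holds, then $\sum_nq_n^t=\infty$ holds $P_t$-almost everywhere, for every $t$.*

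*Proof.* Fix a realised sequence of behaviour policies satisfying (3), and a finite $K$. Let $B=\{x\in G_t:\sum_nq_n^t(x)\le K\}$, and let $B'$ be the set of histories in $G$ whose $t$-prefix is in $B$. By (2) and its prefix version,
$$\int_{B'}\sum_nq_n\,dP=\sum_nP^{\rho_n}(B')\le\sum_nP_t(q_n^t1_B)\le K.$$
Hence $P_t(B)=P(B')=0$. □

The recursion works because **$q_n^t$ does not depend on the last observation $o_t$**. The same will be true of $u$. So $u$ can be evaluated on an exact $(t-1)$-prefix, followed by an action that the agent draws without performing it. This gives a coin of probability $P_t(u)$.

The procedures are given in Table 1. Each call reads only episodes that occur after it starts, and uses its own coins. Foreground and background calls read the same episodes. At the end of an episode, all updates are made before any new call or round begins.

> **PREFIX(0).** Return the first observation of the next episode.
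>
> **PROBE($t$), for $t\ge1$.** Call PREFIX($t-1$). Append an action drawn from $\pi$, or the dummy action if the prefix is finished, and return the result.
>
> **PREFIX($t$), for $t\ge1$.**
>
> 1. Set $u\equiv1$.
> 2. In the background, make one call to PROBE($t$) after another. Let $v_j$ be the function $u$ when the $j$-th call starts, and $Y_j$ that call's result. Set $A_0=1$ and
> $$A_j=\frac{1+v_1(Y_1)+\dots+v_j(Y_j)}{j+1}.$$
> 3. In the foreground, repeat the following round.
>    - (a) Let $\delta$ be half the least $A_j$ obtained so far. Let $n$ be the index of the next episode, and put $g=\min(\delta q_n^t,\;u-\delta)$.
>    - (b) Observe the $t$-prefix $x$ of that episode. *Nominate* it with probability $g(x)/(\delta q_n^t(x))$, taken to be zero if $q_n^t(x)=0$.
>    - (c) If $x$ is nominated, obtain $Y$ from a new call to PROBE($t$), and then draw $U$ uniformly from $[0,1]$. Repeat this until $U\le u(Y)$. If the final $U$ is at most $\delta$, return $x$.
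>    - (d) Replace $u$ by $u-g$.

**Table 1.** Exact selection of prefixes

The agent can evaluate $u$ anywhere from the earlier behaviour policies and values of $\delta$. Step (c) is a form of the two-coin algorithm [5]. It divides by the unknown $P_t(u)$, using the known floor $\delta\le u$.

Two features ensure termination. The background calls lower the floor, but only as the mass of $u$ is used up. Also, the foreground pauses to probe only after a nomination. This prevents the overseer from confining all useful exploration to the pauses.

**Lemma 2.** *Assume (3) holds almost surely. When started at any almost surely finite stopping time,* PREFIX($t$) *almost surely returns the $t$-prefix of a later episode. Given everything known at its start, the result has law $P_t$.*

*Proof.* The case $t=0$ holds because the law of $o_0$ does not depend on the policy. Assume the result for $t-1$. Then every probe ends almost surely. Given everything known at its start, its result has the law of $(o_0,\dots,o_{t-1},a_t)$ under $\pi$. This applies to both foreground and background probes, as the filtration contains the coins of both.

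Let $\mathcal G_{i-1}$ be the information at the start of round $i$. Write $n_i,\delta_i,g_i$ for the quantities in that round, and put $u_0=1$ and $u_i=u_{i-1}-g_i$. Then $n_i,\delta_i,g_i$ and $u_i$ are all $\mathcal G_{i-1}$-measurable. The $\delta_i$ are positive and non-increasing, with $\delta_1=1/2$. By induction,
$$g_i\ge0,\qquad\delta_i\le u_i\le u_{i-1}\le1.$$
None of these functions depends on $o_t$. After a return they are regarded as frozen.

*One round.* By (2), a prefix in $B$ is nominated in round $i$ with conditional probability $P_t(g_i1_B)/\delta_i$.

Given the nomination and everything before it, the pairs $(Y,U)$ in step (c) are independent and identically distributed. Each satisfies $U\le u_{i-1}(Y)$ with probability $P_t(u_{i-1})>0$. Each satisfies the stronger condition $U\le\delta_i$ with probability $\delta_i$. So the round ends almost surely, and a nominated prefix is returned with probability $\delta_i/P_t(u_{i-1})$. Hence, on the event that round $i$ is reached,
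$$\Pr(\text{round $i$ returns a prefix in }B\mid\mathcal G_{i-1})=\frac{P_t(g_i1_B)}{P_t(u_{i-1})}. \tag{7}$$

*Two martingales.* By (7), round $i$ fails to return with conditional probability $P_t(u_i)/P_t(u_{i-1})$. Thus
$$Z_i=\frac{1\{\text{no return in rounds }1,\dots,i\}}{P_t(u_i)}$$
is a non-negative martingale. Define also
$$M_i=1\{\text{a prefix in $B$ is returned by round }i\}+Z_iP_t(u_i1_B).$$
This lies in $[0,1]$, and (7) gives
$$\mathrm E(M_i-M_{i-1}\mid\mathcal G_{i-1})=Z_{i-1}P_t\big((g_i+u_i-u_{i-1})1_B\big)=0.$$
Since $M_0=P_t(B)$, bounded convergence gives the required law once termination is proved.

*Termination.* Work on the event that the procedure never returns, discarding null sets as needed. There are then infinitely many rounds. Let $u_\infty=\lim u_i$ and $m=P_t(u_\infty)$. The martingale $Z_i$ is almost surely bounded, so $m>0$.

The variables $v_j(Y_j)-P_t(v_j)$ are bounded martingale differences, where the background calls can be imagined to continue after any return. Their averages therefore tend to zero. Since $P_t(v_j)\to m$, it follows that $A_j\to m$. Every $A_j$ is positive, so
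$$\delta_i\downarrow\delta_\infty=\tfrac12\inf_jA_j,\qquad0<\delta_\infty\le m/2. \tag{8}$$

The conditional probabilities of nomination sum to
$$\sum_i\frac{P_t(g_i)}{\delta_i}\le\frac1{\delta_\infty}<\infty.$$
By Lévy's lemma there are finitely many nominations. Each occupies finitely many episodes, so every sufficiently late episode begins a round. Lemma 1 now gives $\sum_iq^t_{n_i}(x)=\infty$ for $P_t$-almost every $x$.

Suppose such an $x$ has $u_\infty(x)>\delta_\infty$. Then for some $\eta>0$ and all large $i$,
$$g_i(x)\ge\min\big(\delta_\infty q^t_{n_i}(x),\eta\big).$$
This makes $\sum_ig_i(x)$ infinite, although that sum is at most 1. Hence $u_\infty\le\delta_\infty$ almost everywhere, and so $m\le\delta_\infty$. This contradicts (8). The event of never returning therefore has probability zero. □

### 4.3 Whole episodes

Episode lengths are unbounded, so no single prefix length is enough. SELECT uses the usual hazard rate construction, in stages $t=0,1,2,\dots$. In stage $t$, it calls PREFIX($t$) repeatedly until it obtains a prefix that has not finished before step $t$. If this prefix finishes at step $t$, it is a complete episode and is returned. Otherwise SELECT moves to stage $t+1$.

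Let $L$ be the episode length. Suppose $P(L\ge t)>0$. By Lemma 2, if stage $t$ is reached then it ends almost surely. It returns an episode in $B$ with probability
$$\frac{P(B\cap\{L=t\})}{P(L\ge t)},$$
and moves on with probability $P(L\ge t+1)/P(L\ge t)$.

By induction, stage $t$ is reached with probability $P(L\ge t)$. So the probability of returning an episode in $B$ is
$$\sum_tP(B\cap\{L=t\})=P(B).$$
Taking $B$ to be the set of all complete histories shows that SELECT stops almost surely. This proves Theorem 1. □

## 5 Proof of convergence for pooled weights

This section proves Theorem 4. The sums $\Lambda_n(h)$ can grow at unrelated speeds for different $h$, so there is no common scale on which to run the lacunary argument of [1]. Instead, the estimator is compared with a reversed martingale. The comparison uses symmetrisation and Le Cam's Poissonisation, both standard in empirical process theory [14].

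Let $K_j$ be independent Poisson variables of mean 1. Put $h_{j,1}=h_j$, and let $h_{j,2},h_{j,3},\dots$ be independent copies of $h_j$. Give each $h_{j,i}$ an independent fair sign $\xi_{j,i}$.

Let $S_n$ consist of the points $(h_{j,i},\xi_{j,i})$ with $j\le n$, $i\le K_j$ and $q_j(h_{j,i})>0$, counted with multiplicity and without their indices. By (2), $S_n$ is a Poisson process of intensity $\Lambda_n\,dP$, marked with fair signs. Define
$$T_n(\phi)=\sum_{(h,\xi)\in S_n}\frac{\phi(h,\xi)}{\Lambda_n(h)}.$$

Independent thinning splits a Poisson process into two independent Poisson processes with the corresponding intensities [7]. So, given $S_{n+1},S_{n+2},\dots$, the process $S_n$ keeps each point of $S_{n+1}$ with probability $\Lambda_n/\Lambda_{n+1}$. Therefore
$$\mathrm E\big(T_n(\phi)\mid S_{n+1},S_{n+2},\dots\big)=T_{n+1}\big(\phi1_{\{\Lambda_n>0\}}\big). \tag{9}$$

**Lemma 3.** *For integrable $f\ge0$ and $\lambda>0$,*
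$$\Pr\big(\sup_nV_n(f)>\lambda\big)\le4P(f)/\lambda.$$

*Proof.* By (9), for each $N$ the sequence $T_N(f),T_{N-1}(f),\dots,T_1(f)$ is a non-negative supermartingale. Its initial mean is at most $P(f)$. The maximal inequality, with $N\to\infty$, gives
$$\Pr\big(\sup_nT_n(f)>\lambda/2\big)\le2P(f)/\lambda.$$

Condition on the original episodes, and suppose $V_n(f)>\lambda$ for some $n$. Fix the first such $n$. The sum $T_n(f)$ contains each term of $V_n(f)$ independently with probability $1-1/e>1/2$. If terms were kept with probability $1/2$, then by symmetry they would carry at least half the total with probability at least $1/2$. Hence $T_n(f)>\lambda/2$ with conditional probability at least $1/2$, and the bound follows. □

**Lemma 4.** *If $f$ is integrable and $|f|\le\epsilon\Lambda_m$, then, with $0/0=0$,*
$$\mathrm E\sup_{n\ge m}\big(V_n(f)-P(f)\big)^2\le41\,P(f^2/\Lambda_m).$$

*Proof.* The function $f$ vanishes where $\Lambda_m$ does. So for $n\ge m$, $\mathrm EV_n(f)=P(f)$, and (9) makes $T_n(\xi f)$ a reversed martingale. Doob's inequality gives
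$$\mathrm E\sup_{n\ge m}T_n(\xi f)^2\le4\,\mathrm ET_m(\xi f)^2=4P(f^2/\Lambda_m).$$

Let $V'_n$ be the sum (5) with its $j$-th term multiplied by $\xi_{j,1}$. The episodes are independent, so symmetrisation gives
$$\mathrm E\sup_{n\ge m}(V_n(f)-P(f))^2\le4\,\mathrm E\sup_{n\ge m}(V_n')^2.$$

Given all the $h_j$ and $\xi_{j,1}$, the conditional mean of $T_n(\xi f)$ is $(1-1/e)V_n'$. Jensen's inequality therefore links the two bounds, with total constant $16(1-1/e)^{-2}<41$. □

Now write $f=f_1+f_2$, where $f_1=f1_{\{|f|\le\epsilon\Lambda_m\}}$. The integral in (6) is $D_1+D_2$, with
$$D_1=P(f_1^2/\Lambda_m)/\epsilon^2,\qquad D_2=P(|f_2|)/\epsilon.$$
If $D_2>1/4$ there is nothing to prove, so assume $|P(f_2)|\le\epsilon/4$. An error above $\epsilon$ at some $n\ge m$ then requires either $|V_n(f_1)-P(f_1)|>\epsilon/2$ or $V_n(|f_2|)>\epsilon/4$. By Lemmas 4 and 3, these events have probability at most $164D_1$ and $16D_2$ respectively. This proves (6).

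Under (3), the integral tends to zero as $m\to\infty$, by dominated convergence. So $V_n(f)\to P(f)$ almost surely. The same holds for $f=1$, which gives the result for the ratio. □

*Remark 2.* Theorem 4, unlike Theorem 1, fails for an adaptive overseer. Let $o_0$ be uniform on $[0,1]$, and let the single action prescribed by $\pi$ earn an independent fair reward in $\{0,1\}$. Let the overseer interrupt only at values of $o_0$ that have previously earned reward 1. Then $q_n=1$ almost everywhere. But $\Lambda_n(h_j)$ equals $j$ for rewarded episodes and $n$ for the others. So $V_n(R)\to\infty$ and $V_n(R)/V_n(1)\to1$, while the true value is $1/2$.

## A Note on knowing the behaviour policies

The algorithms of [1] need only the behaviour probabilities of the actions taken. SELECT also evaluates old behaviour policies on new histories. The following example, in the spirit of Robins and Ritov [12], shows that exact selection is impossible with the smaller amount of information.

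Let $o_0$ be uniform on $[0,1]$, followed by a single action. The policy $\pi$ always plays $a$, and the other action $b$ earns nothing. Consider two kinds of world.

- In the first, $a$ earns 1 with probability $2/3$ and 0 otherwise, independently of $o_0$. Independently for each $n$, the policy $\rho_n$ plays $a$ everywhere with probability $3/4$, and otherwise plays $b$ everywhere.
- In the second, divide $[0,1]$ into $2M$ equal intervals, and let $C$ be a union of $M$ of them. Action $a$ earns $1_C(o_0)$. Independently for each $n$, the policy $\rho_n$ plays $a$ everywhere with probability $1/2$, and otherwise plays $a$ on $C$ and $b$ elsewhere.

Condition (3) holds almost surely in all these worlds, and the action taken always has behaviour probability 1. In each world, the outcomes $(a,1)$, $(a,0)$ and $b$ have probabilities $1/2$, $1/4$ and $1/4$.

Suppose a rule were exact in all of them. In the first world there is an $N$ such that it returns a rewarded episode by time $N$ with probability above $3/5$.

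Now choose $C$ uniformly at random and let $M\to\infty$. With probability tending to one, the first $N$ observations fall in distinct intervals, and their memberships of $C$ approach independent fair coins. The law of the first $N$ episodes thus tends in total variation to that of the first world.

So for some $C$, the rule returns a rewarded episode with probability above $1/2$. Under $\pi$, that probability is exactly $1/2$, a contradiction.
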